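# Sharp Order Bounds for Circulant Spectral Factorization and Applications to Covariance Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picci and Zhu construct unilateral ARMA models of periodic processes under a feasibility assumption: a denominator known to be positive at the $2N$-th roots of unity must be positive on the whole circle. We find the orders that are needed without this assumption, for real scalar full-rank processes of period $2N$. All such processes have a unilateral model of order $(p,q)$ if and only if $p+q\ge 2N-1$. If $p+q\le 2N-2$ and $\max(p,q)=2N-1-r\ge N$, a model exists whenever the covariance matrix has condition number below $(2N/r-1)^2$. This threshold is exact when $r$ divides $2N$, and its square root is always correct to within an additive absolute constant. We then consider covariance extension with a prescribed Schur numerator, from lags $c_0,\dots,c_n$, $2\le n<N$, that admit a full-rank periodic extension. The worst-case autoregressive order is exactly $N+n-1$ if the entropy solution must be reproduced. It is exactly $2n$ ($2n-1$ for odd $n$) if only the lags must be matched.

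## I. Introduction

A stationary process of period $2N$ has a circulant covariance matrix, and its spectrum is defined only at the $2N$-th roots of unity. Extending a partial covariance sequence $c_0,\dots,c_n$ to such a process is the circulant covariance extension problem. Its maximum entropy solution was found in [2], and all its rational solutions of degree $n$ were parameterized in [3]. These solutions are *bilateral* ARMA models.

Recursive algorithms need *unilateral* models, and hence a spectral factorization. Picci and Zhu [1] base a Yule–Walker iteration and a two-sweep smoother on such models. They point out that a stable factor of degree $n$ exists only if the denominator is positive on the whole unit circle, and they assume that $N$ is large enough for this to hold. For a general periodic process, a factor of degree $N$ is asserted in [1, Appendix B] and [4, Section 6].

In this paper we ask how far the positivity assumption can be removed by raising the order. Our main result gives, for each pair of orders, the condition number up to which all real scalar full-rank periodic processes have a unilateral model. The value is exact for many pairs, and its square root is determined up to an additive constant for the rest. In particular, a process with condition number $\kappa$ has an autoregressive model whose memory is at most the fraction $\sqrt\kappa/(1+\sqrt\kappa)$ of the period. This bound is attained for infinitely many $\kappa$ and $N$, so degree $N$ does not suffice in general.

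The closest earlier result we know is the coherence criterion of Saunderson, Chandrasekaran, Parrilo and Willsky [5, Theorem 4.2]. After a diagonal scaling, it yields a factor of degree $2N-1-r$ when $\kappa<2N/r-1$. We replace this bound by its square, and show that the square is optimal when $r$ divides $2N$. The case $r=1$ is the classical polygon inequality; see [5, Theorem 3.4]. Our proof uses convex duality, as in [5], and a trace inequality akin to the dual estimate in Nikolov's vector Komlós theorem [6].

We also find the exact worst-case orders for covariance extension with a prescribed numerator. Two of the upper bounds come from known methods. The bound $N+n-1$ is an application of the chordal decomposition of Fawzi, Saunderson and Parrilo [7], who treated the related case of complex symbols of degree one in [8]. The bound $2n$ uses the Hellinger functional of Ferrante, Pavon and Ramponi [9]. The matching lower bounds and the improvement for odd $n$ appear to be new.

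The material is arranged as follows.

Section II states the representation problem and the threshold theorem, which is proved in Section III.

Section IV treats covariance extension without the feasibility assumption.

Section V extends the factorization bounds to vector processes. Section VI draws the consequences for smoothing and gives an example. An appendix contains an estimate for Vandermonde matrices.

### Symbols

Throughout, $N\ge2$, $\mathbb T$ is the unit circle, and the *grid* is $\mathbb T_{2N}=\{\zeta_j=e^{ij\pi/N}\}$. Unmarked sums run over the grid, and $\int f\,d\nu=\frac1{2N}\sum f$. A function on the grid is *even*, and a subset is *symmetric*, if it is invariant under $\zeta\mapsto\bar\zeta$.

The space of complex polynomials in $z^{-1}$ of degree at most $p$ is $\mathcal P_p$. A polynomial is *Schur* if it has no zero in $1\le|z|\le\infty$.

A *pseudo-polynomial* of degree at most $n$ is $Q=\sum_{|k|\le n}q_kz^{-k}$ with real $q_k=q_{-k}$. On $z=e^{i\theta}$ we identify it with a real polynomial of degree at most $n$ in $x=\cos\theta$. The grid then corresponds to the $N+1$ *nodes* $x_j=\cos(j\pi/N)$, $0\le j\le N$.

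## II. The unilateral representation problem for periodic processes

A real full-rank stationary process of period $2N$ is described by its *spectrum*, a positive even function $\Phi$ on the grid. The values of $\Phi$ are the eigenvalues of the covariance matrix, whose condition number is therefore $\kappa(\Phi)=\max\Phi/\min\Phi$.

A *model of order $(p,q)$* for $\Phi$ is a pair of real polynomials $a\in\mathcal P_p$, $b\in\mathcal P_q$, without zeros on the grid, such that
$$\Phi(\zeta)=|b(\zeta)|^2/|a(\zeta)|^2,\qquad \zeta\in\mathbb T_{2N}.$$
Equivalently, the process satisfies
$$\sum_{k=0}^p a_k\,y(t-k)=\sum_{k=0}^q b_k\,w(t-k),\qquad t\in\mathbb Z_{2N},$$
with $w$ a normalized periodic white noise. The model is *Schur* if $a$ and $b$ are Schur.

We use the Fejér–Riesz theorem in the following form. A pseudo-polynomial of degree at most $p$ that is nonnegative on $\mathbb T$ equals $|a|^2$ for a real $a\in\mathcal P_p$. If it is positive on $\mathbb T$, then $a$ can be taken Schur.

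**Problem 1.** Find the supremum $K(p,q)$ of the numbers $\kappa\ge1$ such that every spectrum with $\kappa(\Phi)\le\kappa$ has a Schur model of order $(p,q)$.

For a set $X$ of $r$ grid points, let $V_X=[\zeta^{-k}]_{\zeta\in X,\;0\le k<r}$. Put
$$s_r=\max\{\sigma_{\min}(V_X)^2:\ X\text{ symmetric},\ |X|=r\},$$
where $\sigma_{\min}$ is the least singular value.

**Theorem 2.** *There is an absolute constant $\gamma$ such that the following hold.*

*(i) If $\max(p,q)<N$, then $K(p,q)=1$.*

*(ii) If $p+q\ge2N-1$, then every spectrum has a Schur model of order $(p,q)$.*

*(iii) In the remaining cases put $r=2N-1-\max(p,q)$, so that $\min(p,q)<r<N$. Then*
$$\frac{2N}{r}-1\ \le\ \sqrt{K(p,q)}\ \le\ \frac{2N}{s_r}-1\ \le\ \frac{2N}{r}+\gamma. \tag{1}$$
*The middle inequality is an equality if $p+q=2N-2$. If $r$ divides $2N$, then $K(p,q)=(2N/r-1)^2$.*

*The upper bounds on $K$ remain valid if non-Schur models are allowed.*

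To see what this says, let $r<N$ divide $2N$ and fix $p=2N-1-r$. Raising the moving-average order from $0$ to $r-1$ does not change the threshold at all. Raising it to $r$ makes the threshold infinite.

**Corollary 3.** *A spectrum with condition number $\kappa$ has Schur models of orders $(p_\kappa,0)$ and $(0,p_\kappa)$, where*
$$p_\kappa=\Big\lfloor \frac{2N\sqrt\kappa}{1+\sqrt\kappa}\Big\rfloor .$$
*If $L\ge2$ divides $2N$ and $\kappa>(L-1)^2$ is close enough to $(L-1)^2$, then $p_\kappa$ cannot be lowered.*

*Proof.* We have $N\le p_\kappa\le 2N-1$. Put $r=2N-1-p_\kappa$. Either $r=0$ and (ii) applies, or $\sqrt\kappa<2N/r-1$ and (iii) applies.

In the second statement $p_\kappa=2N-2N/L$. By (i) or (iii), $K(p_\kappa-1,0)=K(0,p_\kappa-1)=(L-1)^2<\kappa$. ∎

## III. Proof of the threshold theorem

We begin with two lemmas. The first describes the obstruction to the existence of a model.

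**Lemma 4.** *If $\Phi$ has no Schur model of order $(p,q)$, there is a real even function $g\neq0$ on the grid such that*
$$\sum g|a|^2\ge0\quad(a\in\mathcal P_p),\qquad \sum g\,\Phi^{-1}|b|^2\le0\quad(b\in\mathcal P_q). \tag{2}$$
*This function is positive at $p+1$ or more points and negative at $q+1$ or more points.*

*Proof.* Consider the grid functions $Q-P/\Phi$, where $Q$ and $P$ are pseudo-polynomials of degrees at most $p$ and $q$, positive on $\mathbb T$. They form a convex set of real even functions. By the Fejér–Riesz theorem this set does not contain $0$. Hence some real even $g\ne0$ satisfies $\sum g(Q-P/\Phi)\ge0$ for all such pairs, and by continuity for all nonnegative pairs.

Take $P=0$ and $Q(z)=\frac12(|a(z)|^2+|a(\bar z)|^2)$. Since $g$ is even, this gives the first inequality in (2). The second is obtained in the same way.

Constant $a$ and $b$ in (2) show that $g$ takes both signs. If $g$ were positive at no more than $p$ points, a polynomial $a$ with exactly those zeros would violate (2). The negative points are counted likewise. ∎

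**Lemma 5.** *Let $\Pi$ be an orthogonal projection, and let $G=G_+-G_-$ be a Hermitian matrix split into its positive and negative parts. Suppose that $(I-\Pi)G(I-\Pi)\ge0$ and $\operatorname{tr}(\Pi G_\pm)=\varepsilon\operatorname{tr}G_\pm$, where $0\le\varepsilon<1$. Then*
$$(1-\varepsilon)^2\operatorname{tr}G_-\le\varepsilon^2\operatorname{tr}G_+ .$$

*Proof.* By hypothesis, $\|G_-^{1/2}(I-\Pi)v\|\le\|G_+^{1/2}(I-\Pi)v\|$ for all $v$. So there is a contraction $Z$ with
$$G_-^{1/2}(I-\Pi)=Z\,G_+^{1/2}(I-\Pi).$$
Multiply on the right by $G_-^{1/2}$, use $G_+^{1/2}G_-^{1/2}=0$, and take traces. The Cauchy–Schwarz inequality for the Frobenius norm gives
$$(1-\varepsilon)\operatorname{tr}G_-=-\operatorname{tr}\big(ZG_+^{1/2}\Pi\cdot\Pi G_-^{1/2}\big)\le\|G_+^{1/2}\Pi\|_F\,\|\Pi G_-^{1/2}\|_F=\varepsilon\sqrt{\operatorname{tr}G_+\operatorname{tr}G_-},$$
which implies the claim. ∎

### Proof of Theorem 2

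By Lemma 4, the absence of a Schur model forces $p+q+2\le2N$. This proves (ii). Replacing $\Phi$ by $1/\Phi$ exchanges $p$ and $q$, so from now on we assume $p\ge q$.

*The lower bound in (1).* Suppose $\Phi$ has no Schur model, and scale it so that $1\le\Phi^{-1}\le\kappa=\kappa(\Phi)$. Take $g=g_+-g_-$ from Lemma 4 and let $G=\operatorname{diag}(g)$.

In the space of grid functions, the orthogonal complement of $\mathcal P_p$ is spanned by the $r$ characters $\zeta^{-k}$, $p<k<2N$. The projection $\Pi$ onto it has constant diagonal $\varepsilon=r/2N$. By the first inequality in (2), Lemma 5 applies. Together with the second inequality for $b=1$, it gives
$$\sum g_+\le\sum g_+\Phi^{-1}\le\sum g_-\Phi^{-1}\le\kappa\sum g_-\le\kappa\Big(\frac{r}{2N-r}\Big)^2\sum g_+ .$$
Since $\sum g_+>0$, we get $\sqrt\kappa\ge2N/r-1$.

*The upper bounds.* Let $X$ be a symmetric set of $r$ grid points, $1\le r\le N$, and let $Y$ be its complement. Let $H$ be the interpolation matrix defined by
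$$b|_Y=H\,b|_X,\qquad b\in\mathcal P_{r-1}. \tag{3}$$
Parseval's identity gives $V_X^*(I+H^*H)V_X=2N\,I$. Hence
$$\|H\|^2=\frac{2N}{\sigma_{\min}(V_X)^2}-1. \tag{4}$$
As $a$ runs over $\mathcal P_{2N-1-r}$, the function $u=\zeta^{-r}a$ runs over the orthogonal complement of $\mathcal P_{r-1}$. By (3), these are exactly the functions satisfying
$$u|_X=-H^*\,u|_Y. \tag{5}$$

Let $\Phi=1/\kappa$ on $X$ and $\Phi=1$ on $Y$. Suppose that $(a,b)$ is a model for $\Phi$ of order $(2N-1-r,\,r-1)$, Schur or not. By (5) and (3),
$$\kappa\,\|b|_X\|^2=\|a|_X\|^2\le\|H\|^2\|a|_Y\|^2=\|H\|^2\|b|_Y\|^2\le\|H\|^4\|b|_X\|^2 .$$
So no such model exists when $\sqrt\kappa>\|H\|^2$. By (4), the best choice of $X$ gives the middle inequality in (1). The last inequality is Lemma 11 in the appendix.

If $r$ divides $2N$, take for $X$ the $r$-th roots of unity. Then $V_X/\sqrt r$ is unitary and $\|H\|^2=2N/r-1$. For $r<N$ this meets the lower bound, and for $r=N$ it proves (i).

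*Equality for $p+q=2N-2$.* Here $q=r-1$. Suppose again that $1\le\Phi^{-1}\le\kappa$ and that $\Phi$ has no Schur model. The sign counts in Lemma 4 now exhaust the grid. Thus $g$ is negative on a symmetric set $X$ of $r$ points and positive on its complement $Y$.

Let $D_X$ and $D_Y$ be the diagonal matrices with entries $|g|^{1/2}$ on these sets. By (5) and (3), the inequalities (2) imply
$$\|D_XH^*D_Y^{-1}\|\le1,\qquad\|D_YHD_X^{-1}\|\le\sqrt\kappa .$$
The product of these two matrices is similar to $H^*H$, so it has the eigenvalue $\|H\|^2$. Hence $\sqrt\kappa\ge\|H\|^2\ge 2N/s_r-1$. ∎

## IV. The covariance extension problem without feasibility

Let $1\le n<N$. The *lags* of a spectrum are $c_k=\int\zeta^k\Phi\,d\nu$. For $c=(c_0,\dots,c_n)$ and a pseudo-polynomial $Q$ of degree at most $n$, write $\langle c,Q\rangle=\sum_{|k|\le n}c_{|k|}q_k$. Then $\Phi$ has lags $c$ exactly when $\int Q\Phi\,d\nu=\langle c,Q\rangle$ for all such $Q$.

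As in [3], let $\mathfrak C_+(N)$ consist of those $c$ with $\langle c,Q\rangle>0$ for every such $Q\ne0$ that is nonnegative on the grid. The lags of every spectrum belong to this cone.

Fix a real Schur polynomial $b\in\mathcal P_n$. Lindquist and Picci [3] proved that for each $c\in\mathfrak C_+(N)$ there is exactly one $Q$ of degree at most $n$, positive on the grid, such that $|b|^2/Q$ has lags $c$. We call $|b|^2/Q$ the *entropy solution*. By uniqueness, every such $Q$ arises from some $c$. Feasibility in [1] means that $Q$ is also positive on $\mathbb T$.

**Problem 6.** Without assuming feasibility, find the least $p$ such that for every $c\in\mathfrak C_+(N)$ there is a real Schur $a\in\mathcal P_p$ for which $|b/a|^2$

(A) equals the entropy solution on the grid, or

(B) has lags $c$.

For $n\ge2$, the answer to (A) is $N+n-1$.

**Theorem 7.** *Let $Q$ have degree at most $n$ and be positive on the grid. Call a real polynomial $a$ a factor of $Q$ if $|a|^2=Q$ on the grid.*

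*(a) $Q$ has a Schur factor of degree at most $N+n-1$.*

*(b) If $Q$ is negative somewhere on $\mathbb T$, every factor has degree at least $N+1$. Moreover, every model of $|b|^2/Q$, with any numerator, has $\max(p,q)>N-n$.*

*(c) If $n\ge2$, some such $Q$ has no factor of degree less than $N+n-1$.*

Thus the least degree of a factor is either at most $n$ or more than half the period. The answer to (B) is much smaller. Put $d_n=2n$ for even $n$ and $d_n=2n-1$ for odd $n$.

**Theorem 8.** *(a) For every $c\in\mathfrak C_+(N)$ there is a real Schur $a\in\mathcal P_{d_n}$ such that $|b/a|^2$ has lags $c$.*

*(b) For some $c\in\mathfrak C_+(N)$, no $a$ of degree less than $d_n$ achieves this. The same $c$ is not matched by any model with $p<d_n$ and $q<2N-d_n$, whatever its numerator.*

### Proof of Theorem 7

(a) Let $\mathbf Q$ be the circulant matrix with symbol $Q$, indexed by $0,\dots,2N-1$. For small $\delta>0$, take the Cholesky factorization $\mathbf Q-\delta I=\mathbf L\mathbf L^\top$.

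The entry $(i,k)$ of $\mathbf Q$ vanishes if $k+n<i<2N-n$, and Cholesky factorization preserves the leading zeros of each row. So column $k$ of $\mathbf L$ is supported in $[k,k+n]\cup[2N-n,2N-1]$, and also in $[k,2N-1]$.

If $k\ge N-n$, the latter interval has at most $N+n$ elements. If $k<N-n$, the support lies, modulo $2N$, in $[-n,k+n]$, which again has at most $N+n$ elements. In either case there is a real $v_k\in\mathcal P_{N+n-1}$ with $|\sum_i\mathbf L_{ik}\zeta^{-i}|=|v_k(\zeta)|$ on the grid.

Evaluating the factorization on the Fourier vectors gives
$$Q(\zeta)=\delta+\frac1{2N}\sum_{k=0}^{2N-1}|v_k(\zeta)|^2,\qquad\zeta\in\mathbb T_{2N}. \tag{6}$$
The right side is positive on all of $\mathbb T$, so the Fejér–Riesz theorem applies to it.

(b) We use the interpolation argument of [1, Appendix B]. If $\deg a\le N$, then $|a|^2-Q$ has degree at most $N$ in $x$ and vanishes at $N+1$ nodes. It is therefore zero, and $Q\ge0$ on $\mathbb T$. For a model $(a,\tilde b)$ with $\max(p,q)\le N-n$, apply the same argument to $|b|^2|a|^2-Q|\tilde b|^2$.

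(c) Put $u(x)=\prod_{j=1}^{n-1}(x_j-x)$ and $Q_0=(1-x)u$. Then $Q_0$ is nonnegative at the nodes. Suppose that $F=|a|^2$ agrees with $Q_0$ at the nodes, with $a$ real and $\deg a\le N+n-2$.

The polynomial $\omega(x)=\sin\theta\,\sin N\theta$ has degree $N+1$ and simple zeros at the nodes. Hence
$$F-Q_0=\omega R,\qquad\deg R\le n-3,$$
where $R=0$ if $n=2$.

For $1\le j\le n-1$, the point $x_j$ is an interior zero of $F\ge0$, so $F'(x_j)=0$. Since $\omega'(x_j)=-N(-1)^j$, it follows that
$$N\,R(x_j)=(-1)^j(1-x_j)\,u'(x_j).$$
The divided difference of $R$ at these $n-1$ points is zero. Therefore
$$0=N\sum_{j=1}^{n-1}\frac{R(x_j)}{u'(x_j)}=\sum_{j=1}^{n-1}(-1)^j(1-x_j).$$
This is impossible, because the numbers $1-x_j$ are positive and strictly increasing.

Finally, suppose that $Q_0+\delta$ had a factor of degree at most $N+n-2$ along a sequence $\delta\downarrow0$. The coefficients of these factors are bounded by Parseval's identity, and a limit would be a factor of $Q_0$. So $Q=Q_0+\delta$ has the required property for all small $\delta>0$. ∎

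### Proof of Theorem 8

The construction rests on the next lemma.

**Lemma 9.** *Let $c\in\mathfrak C_+(N)$ and $0\le k\le n$, and let $I\subset(-1,1)$ be a compact interval. There is $\delta_0>0$ such that, for $t\in I$ and $0\le\delta\le\delta_0$, exactly one pseudo-polynomial $U_{t,\delta}$ of degree at most $k$ is positive on the grid and gives*
$$\Phi_{t,\delta}=\frac{|b|^2}{(1+tx)(U_{t,\delta}^2+\delta)} \tag{7}$$
*the lags $c_0,\dots,c_k$. It depends continuously on $(t,\delta)$.*

*Proof.* Write $w_t=|b|^2/(1+tx)$. Two solutions $U,V$ satisfy
$$\int w_t\,(U-V)\Big(\frac1{U^2+\delta}-\frac1{V^2+\delta}\Big)d\nu=0.$$
The integrand is negative wherever $U\ne V$, which proves uniqueness.

For $\delta=0$, minimize $\langle c,U\rangle+\int w_tU^{-1}d\nu$ over the $U$ of degree at most $k$ that are positive on the grid. The first term is at least a positive multiple of $\|U\|$, because $c\in\mathfrak C_+(N)$. The second tends to infinity if a grid value of $U$ tends to zero. So a minimizer exists, and its stationarity equations are the moment conditions.

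The Hessian $R\mapsto2\int w_tR^2U^{-3}d\nu$ is positive definite. The implicit function theorem therefore extends the solution to a neighborhood of each point $(t,0)$. These local solutions agree by uniqueness, and compactness of $I$ gives $\delta_0$. ∎

(a) If $n$ is even, take $k=n$, $t=0$ and a small $\delta>0$. The denominator in (7) has degree at most $2n$ and is positive on $\mathbb T$, so it has a Schur factor.

If $n$ is odd, take $k=n-1$. The denominator then has degree at most $2n-1$, and we use $t$ to match the last lag. Put
$$e(t,\delta)=\langle c,x^n\rangle-\int x^n\Phi_{t,\delta}\,d\nu .$$
We show that $e(\cdot,0)$ takes both signs.

Let $t\uparrow1$. Since $\Phi_{t,0}\le2Nc_0$, formula (7) at $x=-1$ shows that $\|U_{t,0}\|\to\infty$. Along a subsequence, $\Phi_{t,0}\to\Phi_*\ge0$ and $U_{t,0}/\|U_{t,0}\|\to U_*\neq0$. The limit $\Phi_*$ vanishes at every node $x\ne-1$ where $U_*>0$. Thus $R=(1+x)U_*$ is nonnegative at the nodes, and $R\Phi_*=0$ there.

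The function $\Phi_*$ still has lags $c_0,\dots,c_{n-1}$. Since $c\in\mathfrak C_+(N)$, no nonzero polynomial of degree less than $n$ can be nonnegative at the nodes and vanish on the support of $\Phi_*$. This has three consequences:

- $\deg U_*=n-1$, since otherwise $R$ would be such a polynomial;
- $U_*(-1)>0$, since otherwise $U_*$ would be one;
- $U_*$ has no root $\xi<-1$, since otherwise $R/(x-\xi)$ would be one.

As $n-1$ is even, the leading coefficient $\lambda$ of $U_*$ is positive. Along the subsequence,
$$\lambda\,e(t,0)=\langle c,R\rangle-\int R\,\Phi_{t,0}\,d\nu\ \longrightarrow\ \langle c,R\rangle>0 .$$

For $t\downarrow-1$ the same reasoning applies with $R=(1-x)U_*$. Now $U_*$ is positive on $[1,\infty)$, so the leading coefficient of $R$ is negative. Hence $e(t,0)<0$ along a subsequence.

Choose $t_1<t_2$ with $e(t_1,0)<0<e(t_2,0)$, and apply Lemma 9 on $[t_1,t_2]$. These signs persist for small $\delta>0$, so $e(t,\delta)=0$ for some $t$. The corresponding denominator in (7) is positive on $\mathbb T$, and its Schur factor is the required $a$.

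(b) Let $J=\{1,\dots,n\}$ for even $n$ and $J=\{0,\dots,n-1\}$ for odd $n$. The polynomial $Q_1=\prod_{j\in J}(x_j-x)$ is nonnegative at the nodes. Its zero set $S$ on the grid has exactly $d_n$ points.

Let $c^\delta$ be the lags of the spectrum $\mathbf 1_S+\delta$, and let $\Phi_\delta$ be any spectrum with these lags. Testing against $Q_1$ shows that $\Phi_\delta\to0$ off $S$ as $\delta\downarrow0$. Testing against $Q_1/(x_j-x)$, $j\in J$, then shows that $\Phi_\delta\to1$ on $S$.

Suppose that a model of one of the excluded kinds matches $c^\delta$ along a sequence $\delta\downarrow0$. Write its spectrum as $\tau_\delta|b_\delta|^2/|a_\delta|^2$, where $a_\delta$ and $b_\delta$ have coefficient vectors of unit length. Pass to nonzero limits $a_*$ and $b_*$.

Either $b_*$ is a multiple of $b$, or $\deg b_*<2N-d_n$. In both cases $b_*$ is nonzero at some grid point outside $S$. Evaluating there gives $\tau_\delta\to0$. Evaluating on $S$ then shows that $a_*$ vanishes on $S$, which contradicts $\deg a_*<d_n$. Hence $c^\delta$ has the stated property for all small $\delta>0$. ∎

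## V. Extension to vector processes

The two factorization bounds do not depend on the dimension of the process. Let $\Psi$ be an $m\times m$ Hermitian positive definite function on the grid, with $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$. For the vector models of [1], which have a scalar numerator, the relevant function is $\Psi=|b|^2\Phi^{-1}$. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Psi$ over the grid.

A matrix polynomial $A$ is Schur if $\det A$ is Schur. By the matrix Fejér–Riesz theorem [10], a Hermitian matrix trigonometric polynomial of degree at most $p$ that is positive definite on $\mathbb T$ equals $A^*A$, with $A$ Schur of degree at most $p$. If its coefficients are real, $A$ can be taken real.

**Proposition 10.** *There is a real Schur matrix polynomial $A$ of degree at most $p_\kappa$ with $\Psi=A^*A$ on the grid. If $\Psi$ is a trigonometric polynomial of degree at most $n$, $1\le n<N$, there is also one of degree at most $N+n-1$. Whenever either bound is attained for $m=1$, it is attained for every $m$.*

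*Proof.* Scale so that $I\le\Psi\le\kappa I$. Put $r=2N-1-p_\kappa$, so that $\kappa r^2<(2N-r)^2$.

Suppose that no Hermitian trigonometric polynomial $F$ of degree at most $p_\kappa$, positive definite on $\mathbb T$, interpolates $\Psi$. Separation gives Hermitian matrices $G(\zeta)$, not all zero, with
$$\sum\operatorname{tr}G\Psi\le0\le\sum\operatorname{tr}GF$$
for all such $F$. By continuity we may take $F=aa^*$, where $a$ is any vector polynomial of degree at most $p_\kappa$.

Lemma 5 therefore applies to the block diagonal matrix $G$ and the projection $\Pi\otimes I_m$, whose diagonal blocks are $(r/2N)I_m$. We obtain
$$\operatorname{tr}G_+\le\kappa\operatorname{tr}G_-\le\kappa\Big(\frac r{2N-r}\Big)^2\operatorname{tr}G_+ .$$
This forces $G=0$, a contradiction. So an interpolant $F$ exists. Replace it by $\frac12\big(F(z)+\overline{F(\bar z)}\big)$, which has real coefficients, and factor.

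For the second bound, block Cholesky factorization gives (6) with $\delta I$ in place of $\delta$ and matrix terms $v_kv_k^*$. For sharpness, take $\Psi=\psi I_m$. The $(1,1)$ entry of $A^*A$ is then a nonnegative scalar interpolant of $\psi$, and it yields a scalar factor of degree at most $\deg A$. ∎

## VI. Consequences for periodic smoothing

Let a scalar signal with spectrum $|b|^2/Q$ be observed in independent white noise of variance $\rho$. The smoother of [1, Section VI] factors the circulant matrix with symbol
$$\hat Q=Q+|b|^2/\rho$$
and then runs a forward and a backward recursion. For a factor of degree $\ell$, these recursions are initialized with $\ell$ values of the estimate at each end of the interval.

If $\hat Q$ is negative anywhere on $\mathbb T$, Theorem 7(b) gives $\ell>N$. The initial data then comprise the whole estimate. Longer recursions therefore cannot extend this smoother to such priors.

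Theorem 8 provides a remedy. Replace the entropy solution by the model $|b/a|^2$ constructed there, which has the same numerator and the same lags. Then $\hat Q=|a|^2+|b|^2/\rho$ is positive on $\mathbb T$, and $\ell\le 2n$ for every noise variance.

### A numerical example

Take $N=3$, $n=2$, $b=1$ and
$$(c_0,c_1,c_2)=\tfrac1{16}(11,\,0,\,-5).$$
The Toeplitz matrix of these data has condition number $8/3$. The entropy solution is $1/Q$, with
$$Q=6+5(z^2+z^{-2})=20x^2-4 .$$
At the nodes $x=\pm1$ we have $Q=16$, and at $x=\pm\frac12$ we have $Q=1$. So $\kappa=16$, while $Q$ is negative at $x=0$.

The Schur polynomial
$$a(z)=2+z^{-2}+z^{-4}$$
is a factor of $Q$. Its degree is $4=p_\kappa=N+n-1=d_n$.

No autoregressive model of order three matches even the lags. Indeed, the spectra with these lags are $\Phi_t=1/Q+t\zeta^3$, with $|t|<1/16$. The polynomial $D(x)$ of degree at most three that interpolates $1/\Phi_t$ satisfies
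$$D(0)=\tfrac23\big[D(\tfrac12)+D(-\tfrac12)\big]-\tfrac16\big[D(1)+D(-1)\big]=\frac{4}{3(1-t^2)}-\frac{16}{3(1-256t^2)}<0 .$$
So $D$ is not of the form $|a|^2$. This one example attains the bounds of Corollary 3, Theorem 7 and Theorem 8.

## VII. Conclusion

For real scalar full-rank processes, the feasibility assumption of [1] can be dropped only by increasing the order. With a prescribed numerator and $2\le n<N$, the exact worst-case order is $d_n$ for matching the lags and $N+n-1$ for reproducing the entropy solution. For general spectra, the required order is governed by the condition number through Theorem 2. The exact value of $K(p,q)$ in case (iii) remains open when $p+q<2N-2$ and $r$ does not divide $2N$. There, (1) determines its square root up to an additive constant.

## Appendix: Well-conditioned Vandermonde matrices on the grid

**Lemma 11.** *There is an absolute constant $\gamma$ such that $2N/s_r-1\le2N/r+\gamma$ for $1\le r<N$. If $r\le N/2$, the constant $10$ suffices.*

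*Proof.* Put $h=\pi/N$, $\varepsilon=r/2N$ and $t_k=2\pi k/r$.

*Case $r\le N/2$.* We use the power series argument of Duffin and Eachus [11]. Round each $t_k$ to a nearest grid angle $\theta_k$, breaking ties symmetrically, and let $X=\{e^{i\theta_k}\}$.

Let $l$ run from $-(r-1)/2$ to $(r-1)/2$ in unit steps. Up to unimodular row factors, $V_X$ equals
$$[e^{-i\theta_kl}]=\sum_{j\ge0}\frac{(-i)^j}{j!}\Delta^jF\Lambda^j,$$
where $F=[e^{-it_kl}]$, $\Delta=\operatorname{diag}(\theta_k-t_k)$ and $\Lambda=\operatorname{diag}(l)$. Here $F/\sqrt r$ is unitary and $\|\Delta\|\|\Lambda\|\le\pi\varepsilon/2$. Hence
$$\sigma_{\min}(V_X)\ge\sqrt r\,\big(2-e^{\pi\varepsilon/2}\big).$$
The function $(2-e^{\pi\varepsilon/2})^{-2}$ is convex on $[0,\frac14]$. It equals $1$ at $0$ and is less than $3.75$ at $\frac14$, so it is at most $1+11\varepsilon$. This gives $2N/s_r-1\le1/\varepsilon+10$.

*Case $N/2<r<N$.* By (4), it suffices to find a symmetric $X$ with $\|H\|=O(1)$. All implied constants below are absolute. In the spirit of Avdonin's theorem [12], we round so that the errors cancel on average. Put
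$$\eta_k=\Big\lfloor\frac{k(k-1)N}{r}\Big\rfloor-\frac{k(k-1)N}{r}\in(-1,0],\qquad\theta_k=t_k+h(\eta_{k+1}-\eta_k).$$
Each $\theta_k$ is a grid angle, and $|\theta_k-t_k|<h$. The spacing of the $t_k$ lies in $(2h,4h)$, so the $\theta_k$ increase strictly. From $\eta_{k+r}=\eta_k=\eta_{1-k}$ we get $\theta_{k+r}=\theta_k+2\pi$ and $\theta_{-k}=-\theta_k$. Thus $X=\{e^{i\theta_k}\}$ is symmetric and has $r$ points. Let $W(z)=\prod_{\xi\in X}(z-\xi)$.

Fix a grid point $z=e^{i\theta}$, and let $\rho_k$ be the circular distance from $t_k$ to $\theta$. Call an index $k$ modulo $r$ *near* if $\rho_k\le2h$, and *far* otherwise. The number $\mu$ of near indices is $1$ or $2$. Represent the far indices by the consecutive integers with $t_k-\theta\in(2h,2\pi-2h)$.

Let $\phi(u)=\log(2\sin(u/2))$. For far $k$, Taylor's formula gives
$$\phi(\theta_k-\theta)-\phi(t_k-\theta)=h(\eta_{k+1}-\eta_k)\,\phi'(t_k-\theta)+O(h^2/\rho_k^2).$$
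The remainders sum to $O(1)$. So do the first-order terms, by summation by parts, because $\phi'$ is monotone and is $O(1/h)$ at these points. Consequently
$$\prod_{\rm far}|z-e^{i\theta_k}|\asymp\prod_{\rm far}|z-e^{it_k}|\asymp N^\mu .$$
For the last estimate, note that the product of $|z-e^{it_k}|$ over all indices but a nearest one lies in $[2r/\pi,r]$. A second near factor, if present, is $\asymp1/N$.

Each near factor of $W(z)$ is either zero or $\asymp1/N$. Hence $|W|=O(1)$ on the grid and $|W'|\asymp N$ on $X$.

By Lagrange's formula, the entries of $H$ are the complex conjugates of
$$\frac{W(z)}{W'(\xi)(z-\xi)},\qquad z\notin X,\ \xi\in X.$$
Over the whole grid, the matrix with entries $z/(z-\xi)$ off the diagonal and zeros on it is circulant. Its eigenvalues are $k-N-\frac12$, $1\le k\le 2N$, so its norm is less than $N$. It follows that $\|H\|=O(1)$. ∎
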